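# When Does the Virtual Token Counter Settle? Memory-Independent Fairness for Statistically Identical Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

The Virtual Token Counter (VTC) keeps the service gap between backlogged clients of an LLM server within a bound proportional to the batch memory. No work-conserving, non-preemptive scheduler avoids this dependence in the worst case. We ask whether such a gap dies out or is sustained by VTC itself.

We study a batch of $D$ equal slots with staggered completion times and outputs of at most $L\ge D$ tokens. The clients stay backlogged and draw bounded requests independently from one distribution. The answer depends on the ratio $\rho$ of the mean input charge to the mean output charge.

For two equally weighted clients, the threshold over all length distributions is exactly $3-2\sqrt2\approx0.172$. Above it, within $O(L)$ iterations the gap falls to the order of one request's cost, with an exponential tail independent of $D$. Below it, if output lengths are nearly constant, one client's arrival starts an oscillation of order $DL$ that, with high probability, lasts exponentially long in $D$. We find the exact threshold for any two weights, and show that $\rho>0.2173$ suffices for any fixed number of clients. A damped variant of VTC, which predicts no lengths, attains the memory-independent gap for every $\rho>0$.

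## 1 Introduction

Sheng et al. [1] introduced VTC to share an LLM server among clients. Each client has a counter of the weighted tokens it has received, and free memory goes to the client whose counter is smallest. If the batch holds $M$ tokens and an output token has weight $w_q$, their bound on the service gap is normally $2w_qM$. They also prove that every work-conserving, non-preemptive scheduler can be forced to a gap of $w_qM$.

That lower bound describes a single event: one client fills the batch just before another arrives. It says nothing about what follows. An operator who enlarges the batch would like to know whether the larger gap is paid once per arrival or all the time.

Both outcomes are plausible, because VTC is a feedback loop with a delay. A prompt is charged at admission, but output tokens are charged as they appear. The trailing client therefore keeps winning slots after it has won enough to catch up, and overshoots. The other client then does the same. Whether these swings shrink depends on how much of a request's cost is charged immediately.

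We answer this question for a batch of $D\le L$ equal slots with staggered completions, shared by backlogged clients with a common request distribution (Section 3). In this model, our contributions are as follows.

- **An exact threshold for two clients.** For weights $p+q=1$, let $r=\sqrt{p^2+q^2}$ and $\rho^*=(1-r)/(1+r)$. If $\rho>\rho^*$, the expected gap of unmodified VTC falls to $O(w_qL)$ for every length distribution. This is a factor of order $D$ below the worst-case bound. If $\rho<\rho^*$, nearly constant output lengths sustain a gap of order $w_qDL$ (Section 4.2).
- **A guarantee for many clients.** The $O(w_qL)$ bound holds for any fixed number of weighted clients when $\rho>0.2173$. It holds for every $\rho>0$ when output lengths have a nonincreasing density (Section 4.3).
- **A repair.** A correction based on each client's number of running requests gives the $O(w_qL)$ bound for every $\rho>0$. It keeps a worst-case bound linear in the memory (Section 4.4).

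## 2 Background

### 2.1 Continuous Batching with VTC

We consider continuous batching [2] with $D$ slots and no preemption. A request has $P\le P_{\max}$ input tokens and $S\le L$ output tokens, and holds one slot for $S$ iterations. This models a server limited by its batch size. It also models one that reserves $P_{\max}+L$ tokens per request, so that $M=D(P_{\max}+L)$.

There are $n\ge2$ backlogged clients with weights $\phi_i>0$ summing to one. Input and output tokens have prices $w_p,w_q>0$. Client $i$ has counter $c_i$ and $N_i$ running requests.

**Algorithm 1: VTC with correction $\psi$.** In each iteration $k=0,1,\dots$:

1. For each empty slot in turn:
   - choose a client $i$ minimizing the *key* $\;c_i+w_qDL\,\psi\big(\tfrac{N_i}{\phi_iD}-1\big)$;
   - admit its next request, add $w_pP/\phi_i$ to $c_i$, and increment $N_i$.
2. Decode one token of each running request, and add $w_qN_i/\phi_i$ to each $c_i$.
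3. Remove the finished requests and update the $N_i$.

Ties are broken without looking at the sizes of waiting requests. The function $\psi$ is nondecreasing and $\kappa$-Lipschitz, with $\psi(0)=0$. **Weighted VTC is the case $\psi\equiv0$, $\kappa=0$.** Other choices are needed only for the repair.

### 2.2 Existing Guarantees

Let $G(k)=\max_ic_i-\min_ic_i$ at the start of iteration $k$. Over iterations $[k_1,k_2)$, the services of any two clients, each divided by the client's weight, differ by at most $G(k_1)+G(k_2)$. It therefore suffices to study the *gap* $G$.

Put $U=(w_pP_{\max}+w_qDL)/\phi_{\min}$. The invariant of [1] takes the following form.

**Lemma 2.1.** *For arbitrary request sizes, if $G(0)\le U$, then $G(k)\le(2+\kappa)U$ for all $k$.*

*Proof.* Just before a client's latest admission, its counter exceeds the minimum by at most $\kappa U$. If it has had no admission, use time $0$, when the excess is at most $U$. From that moment it gains at most one prompt and $DL$ output tokens, which raise its counter by at most $U$. The minimum never decreases. ∎

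### 2.3 Challenges

The ownership of slots depends on the whole history of the counters, so the clients' services are not sums of independent terms. Linearizing around the fair state is also insufficient, because an arrival starts the system far from that state. We need to decide whether any pattern of alternation between clients can sustain itself.

## 3 Definition of Settling

| Notation | Meaning |
|---|---|
| $D,\ L$ | number of slots, output length cap |
| $(X,Y)$ | input and output lengths in units of $L$ |
| $\mu$ | $\mathbb EY$ |
| $\rho$ | mean input charge divided by mean output charge |
| $G(k)$ | largest counter minus smallest counter |
| $u_i,\ \nu_i$ | fluid shares of admissions and of slots |
| $x_i,\ y_i$ | fluid counter and key |

### 3.1 Workload

Fix a distribution of $(X,Y)$ with $0<X\le X_{\max}$ and $0<Y\le1$. The coordinates may be dependent. Every request independently has $(P,S)=(\lceil LX\rceil,\lceil LY\rceil)$, and $P_{\max}=\lceil LX_{\max}\rceil$. The *price ratio* is

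$$\rho=\frac{w_p\,\mathbb EX}{w_q\,\mathbb EY}.$$

Throughout, $D\le L$. Constants may depend on the distribution of $(X,Y)$, the prices, the weights and $\psi$, but never on $D$ or $L$. Fix a constant $B$ with $(2+\kappa)U\le Bw_qDL$ for all $D$ and $L$.

The *residual* of a slot is the number of tokens its request has left at the start of an iteration, and is zero if the slot is empty. The residuals evolve as independent Markov chains, whichever clients are chosen. Each has stationary law $\pi(j)=\Pr[S>j]/\mathbb ES$ for $j\ge0$.

**Definition 3.1 (Staggered start).** A start is *staggered* if the initial residuals are independent with law $\pi$, and $G(0)\le U$. The initial owners and counters are otherwise arbitrary. They may depend on the residuals, but not on future requests.

For example, one client may own every slot of a long-running server when the others arrive and have their counters lifted to its value.

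### 3.2 Settling

**Definition 3.2 (Settling).** A scheduler *settles* if there are constants $C,\gamma>0$ such that, for all $D\le L$, every staggered start, every $k\ge CL$ and every $z\ge0$,

$$\Pr[G(k)>z\,w_qL]\le Ce^{-\gamma z}.$$

In particular, $\mathbb EG(k)=O(w_qL)$. This is the natural scale to aim for, since a single admission moves one counter by order $L$.

## 4 Achieving a Memory-Independent Gap

We reduce settling to a deterministic question in Section 4.1. Sections 4.2 and 4.3 treat VTC with two clients and with many clients, and Section 4.4 presents the damped variant. Omitted proofs are in Appendix A.

### 4.1 The Fluid Dynamics

Measure time in units of $L$ iterations and counters in units of $w_qDL$. The age of a running request then has density $g(s)=\Pr[Y>s]/\mu$ on $[0,1]$.

**Definition 4.1 (Orbit).** An *orbit* consists of measurable functions $u_i\ge0$ with $\sum_iu_i=1$ and Lipschitz functions $x_i$ with $\max_ix_i-\min_ix_i\le B$, all defined on the whole real line. With $\nu_i=g*u_i$ and $y_i=x_i+\psi(\nu_i/\phi_i-1)$, they satisfy almost everywhere

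$$\phi_ix_i'=\rho u_i+\nu_i,\qquad u_i=0\ \text{ wherever }\ y_i>\min_jy_j. \tag{1}$$

The orbit is *trivial* if $u_i=\phi_i$ almost everywhere for every $i$.

The term $\rho u_i$ is the prompt charge, and $\nu_i$ is the output charge. Since $\nu_i(t)=\mu^{-1}\mathbb E\int_{t-Y}^tu_i$, we have almost everywhere

$$\mu\,\nu_i'(t)=u_i(t)-\mathbb E\,u_i(t-Y). \tag{2}$$

We will repeatedly use the fact that two Lipschitz functions have equal derivatives almost everywhere on the set where they agree.

**Lemma 4.2 (Reduction).** *If $\psi$ vanishes near $0$ and every orbit is trivial, then Algorithm 1 settles.*

A fluid limit alone gives only $G=o(DL)$. The proof of Lemma 4.2 adds a second argument at the scale of single requests.

**Lemma 4.3.** *An orbit with $y_1\equiv\dots\equiv y_n$ is trivial.*

### 4.2 VTC with Two Clients

Write $(\phi_1,\phi_2)=(p,q)$, and set

$$r=\sqrt{p^2+q^2},\qquad \rho^*=\frac{1-r}{1+r}.$$

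For equal weights, $\rho^*=3-2\sqrt2$.

#### 4.2.1 Settling above the threshold

A lasting oscillation requires that each client be admitted mostly when it has few requests running. The following inequality limits how far this can go. Up to its additive constant, it is due to Antoniuk and Reiher [6]. We include a proof for completeness.

**Lemma 4.4.** *Let $A$ be a measurable subset of an interval $I$, with $|A|=a$ and $|I\setminus A|=b$. Then*

$$Q(A):=\big|\{(s,t)\in A^2:0<t-s<1\}\big|\ \ge\ \sqrt{a^2+b^2}-b-3.$$

**Theorem 4.5 (Settling for two clients).** *In the model of Section 3, VTC with two clients settles whenever $\rho>\rho^*$.*

*Proof.* By Lemma 4.2, it suffices to show that every orbit is trivial. Put

$$u=u_1,\qquad\nu=\nu_1,\qquad\Delta=pq(x_1-x_2),\qquad e=\frac{p(1+\rho)-\nu}{\rho}.$$

By (1),

$$\Delta'=\rho u+\nu-p(1+\rho)=\rho(u-e). \tag{3}$$

Where $\Delta>0$ we have $u=0$, so $e$ is nondecreasing there by (2). Where $\Delta<0$ we have $u=1$. Call a time *balanced* if $\Delta=0$ and $0\le e\le1$.

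*Step 1: every time after a balanced time is balanced.* The balanced times form a closed set, so it suffices to treat a right neighborhood of a balanced time $t_0$. Exchanging the clients replaces $e$ by $1-e$. We may therefore assume that $e<1$ on an interval $J=[t_0,t_0+h]$.

On $J$, $\Delta<0$ forces $\Delta'>0$. Hence $\Delta\ge0$ on $J$.

Suppose $e(t_2)<0$ for some $t_2\in J$, and let $t_1\in J$ be the last zero of $e$ before $t_2$. By (3), $\Delta$ is strictly increasing on $[t_1,t_2]$, so it is positive on $(t_1,t_2]$. Then $e$ is nondecreasing there, a contradiction.

Thus $e\ge0$ on $J$. Now $\Delta>0$ forces $\Delta'\le0$, so $\Delta=0$ on $J$.

*Step 2: no time is unbalanced.* Suppose $t_*$ is unbalanced. By Step 1, so is every earlier time. At almost every zero of $\Delta$, (3) gives $e=u\in[0,1]$. The zeros before $t_*$ therefore have measure zero, and $u=\mathbf 1_{\{\Delta<0\}}$ almost everywhere before $t_*$.

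Let $I=[t_*-T,t_*]$ and $A=I\cap\{\Delta<0\}$. Since $\Delta$ is bounded and $\int_I\nu=|A|+O(1)$, integrating (3) gives $|A|=pT+O(1)$. Lemma 4.4, applied to the rescaled sets $A/Y$, gives

$$\int_Iu\nu\ \ge\ \frac1\mu\,\mathbb E\big[Y^2Q(A/Y)\big]\ \ge\ (r-q)T-O(1).$$

The integral $\int_Iu\Delta'$ is an increment of $\min(\Delta,0)$, so it is bounded. On the other hand, (3) yields

$$\int_Iu\Delta'\ \ge\ \big(\rho p+r-q-p^2(1+\rho)\big)T-O(1)=pq(\rho-\rho^*)T-O(1).$$

Here we used $p^2+q-r=(1-r)^2/2$ and $pq=(1-r^2)/2$. Letting $T\to\infty$ gives a contradiction.

Hence $\Delta\equiv0$, and Lemma 4.3 completes the proof. ∎

#### 4.2.2 Oscillation below the threshold

The constant $\rho^*$ cannot be lowered. The triggering event is the one used in the lower bound of [1].

**Theorem 4.6 (Persistent oscillation).** *Fix two weights and $0<\rho<\rho^*$. There is $\delta>0$ such that the following holds for every workload of Section 3.1 with price ratio $\rho$ and $1-\delta\le Y\le1$.*

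*Let the initial residuals be independent with law $\pi$. Client 1 is alone for $L$ iterations. Client 2 then arrives, its counter is lifted to $c_1$, and both stay backlogged under VTC.*

*There are constants $C,\gamma,a>0$ such that, with probability at least $1-Ce^{-\gamma D}$, every run of $CL$ consecutive iterations between $L$ and $Le^{\gamma D}$ contains both an iteration with $c_1-c_2\ge a\,w_qDL$ and one with $c_2-c_1\ge a\,w_qDL$. For equal weights, one can take $a=1/6$.*

**Remark 4.7.** The transition is abrupt. For equal weights, the amplitude $w_qDL/6$ does not shrink as $\rho$ rises to $3-2\sqrt2$. We make no claim at $\rho=\rho^*$.

### 4.3 VTC with Many Clients

With three or more clients, some can share admissions while others wait. The functions $u_i$ need not be indicators, so Lemma 4.4 no longer applies. We use a frequency condition in the style of Popov [10].

**Lemma 4.8.** *Let $\psi(z)=\kappa z$ with $\kappa\ge0$. Every orbit is trivial if*

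$$\inf_{\omega>0}\left(\rho+\frac1\mu\,\mathbb E\left[\frac{\sin\omega Y}{\omega}+\kappa(1-\cos\omega Y)\right]\right)>0. \tag{4}$$

**Theorem 4.9 (Settling for many clients).** *In the model of Section 3, VTC settles for any fixed number of clients and any weights if*

$$\rho>\sigma:=\sup_{\omega>0}\frac{-\mathbb E\sin\omega Y}{\omega\mu}.$$

*We always have $\sigma<0.2173$. If $Y$ has a nonincreasing density on $(0,1]$, then $\sigma=0$.*

*Proof.* Apply Lemmas 4.8 and 4.2 with $\kappa=0$. The bound on $\sigma$ follows from $\max_{\theta>0}(-\sin\theta/\theta)=0.21723\ldots$. A nonincreasing density is a mixture of uniform densities on intervals $[0,s]$. For each of these, $\mathbb E\sin\omega Y=(1-\cos\omega s)/(\omega s)\ge0$. So $\sigma\le0$, and letting $\omega\to\infty$ gives equality. ∎

### 4.4 Damped VTC

The overshoot is visible in the slots before it appears in the counters. *Damped VTC* is Algorithm 1 with

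$$\psi(z)=\kappa\,\operatorname{sign}(z)\max(|z|-\varepsilon,0).$$

It lowers the priority of a client holding too many slots and raises that of a client holding too few. When every client is within a factor $1\pm\varepsilon$ of its share, it makes the same decisions as VTC. It does not change what any client is charged.

**Theorem 4.10 (Settling at every price ratio).** *In the model of Section 3, fix any clients, weights and workload, and any $\kappa>1/(2\pi^2\rho)$. For every sufficiently small $\varepsilon>0$, depending on these choices but not on $D$ or $L$, damped VTC settles.*

If the statistical assumptions fail, Lemma 2.1 still bounds the gap among backlogged clients by $(2+\kappa)U$.

## 5 Worked Examples

We report no experiments. This section evaluates the thresholds at the prices used in [1], where $w_q=2w_p$.

| Clients | Settles for every distribution if | Mean output / mean input below |
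|---|---|---|
| Two, weights 1:1 | $\rho>0.1716$ | 2.91 |
| Two, weights 1:2 | $\rho>0.1459$ | 3.42 |
| Two, weights 1:4 | $\rho>0.0962$ | 5.20 |
| Any fixed number and weights | $\rho>0.2173$ | 2.30 |

The Chatbot Arena trace in [1] has mean lengths 136 and 256, giving $\rho\approx0.266$. VTC settles on every workload in our model with this ratio.

For inputs of 64 tokens and outputs near 512 tokens, $\rho\approx1/16$. At this ratio, Theorem 4.6 gives persistent oscillation for two equal clients with nearly constant outputs and large $D\le L$. Theorem 4.10 removes it with $\kappa=1$.

## 6 Related Works

**Fairness with concurrent requests.** The closest work is [1], which defines VTC and proves its worst-case bounds. It also observes overshoot experimentally and reduces it heuristically by charging predicted output lengths in advance. The guarantees of locality-aware fair scheduling [3], SFQ($D$) [4] and multi-queue fair queueing [5] likewise grow linearly with memory or concurrency. Those bounds hold for arbitrary inputs, while ours use statistical assumptions to remove that growth. Recent work studies other fairness constraints, involving resource use within a batch [9] or electricity commitments [17].

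**Dynamics of continuous batching.** Ao et al. [8] find limit cycles caused by KV-cache growth and eviction, which reduce throughput. The oscillation here has a different cause. No request is evicted and every slot is busy, but ownership of the slots swings.

**Feedback with delay.** Oscillation under stale information is familiar in load balancing [13]. Novitzky et al. [14] damp it with rate-of-change information. Our correction uses the same idea, since $N_i$ is proportional to the rate of output charges. Relay oscillations [11], equivalent control [12] (our function $e$) and Popov's criterion [10] are classical. Our reduction combines fluid limits [15] with a backward argument in the style of Loynes [16].

**Sets with few close pairs.** Antoniuk, Dudek and Ruciński [7] bounded the number of monochromatic edges in a two-colored power of a path by rearranging it into blocks. Antoniuk and Reiher [6] treated measurable sets. Our proof of Lemma 4.4 follows the block idea of [7]. Its use to locate a scheduler's stability threshold appears to be new.

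## 7 Conclusion

For statistically identical backlogged clients on staggered slots, token prices determine whether VTC is guaranteed to recover from an imbalance. For two equal clients, the boundary is $3-2\sqrt2$. Above it, the gap after a short transient is bounded independently of the batch size. Below it, the gap can recur at the order of the worst-case bound, and a correction based on slot counts prevents this.

## A Missing Proofs

### A.1 Concentration

In iteration $k$, let $\alpha_i(k)$ be the number of admissions of client $i$ and $\Pi_i(k)$ their total prompt length. Let $N_i(k)$ be the client's number of running requests during decoding. Omitting the subscript means summing over clients.

A window of iterations $[k_0,k_0+HL]$ is *$\eta$-regular* if, for every $i$ and all $k\le k'$ in the window,

$$\Big|\sum_{j=k}^{k'}\alpha(j)-\frac{(k'-k+1)D}{\mathbb ES}\Big|\le\eta D, \tag{R1}$$

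$$\Big|\sum_{j=k}^{k'}\big(\Pi_i(j)-\alpha_i(j)\,\mathbb EP\big)\Big|\le\eta DL, \tag{R2}$$

$$\Big|N_i(k)-\sum_{j=0}^{L-1}\alpha_i(k-j)\Pr[S>j]\Big|\le\eta D\quad\text{if }k\ge k_0+L. \tag{R3}$$

**Lemma A.1.** *Suppose the initial residuals are independent with law $\pi$, all empty slots are refilled, and each client is chosen before its request size is revealed. For fixed $H$ and $\eta$, each window is $\eta$-regular with probability at least $1-Ce^{-\gamma D}$.*

*Proof.* Take $\eta'$ much smaller than $\eta\mu$. Place a grid of spacing $\max(1,\lfloor\eta'L\rfloor)$ on the window, including its endpoints. The number of grid points is bounded independently of $D$ and $L$.

*(R1).* The admission counts of different slots are independent, and each has mean $1/\mathbb ES$ per iteration. Since $S\ge LY$, a slot's count in the window is dominated by one plus the number of independent copies of $Y$ needed to exceed $H+1$. This number has an exponential tail. Bernstein's inequality gives error at most $\eta'D$ at all grid points, except with probability exponentially small in $D$. Monotonicity extends the estimate between grid points. In particular, the window then contains at most $C'D$ admissions.

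*(R2).* List the admissions in the window in order, and reveal each request's full size when it is admitted. Its owner and admission iteration are known beforehand. The sums of $\mathbf 1\{\text{owner}=i\}(P-\mathbb EP)/L$ therefore form a martingale with bounded increments. Apply the maximal Azuma inequality to its first $C'D$ steps.

*(R3).* Let $E_i(k)$ count the requests of client $i$ that were admitted in the window and left before iteration $k$. Put

$$\widehat E_i(k)=\sum_{j=k_0}^k\alpha_i(j)\Pr[S\le k-j].$$

The left side of (R3) equals $|E_i(k)-\widehat E_i(k)|$. For fixed $k$, this difference is a martingale sum in the same filtration, with increments bounded by one. Azuma's inequality bounds it by $\eta'D$ at the grid points, again with exponentially small failure probability.

Both $E_i$ and $\widehat E_i$ are nondecreasing. Every departure causes an admission, so $E_i$ grows by $O(\eta'D/\mu)$ across any grid cell with interior points. This extends the estimate to all $k$. ∎

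### A.2 Proof of Lemma 4.2

*Step 1: slot shares approach the weights.* Fix $\zeta>0$. We claim that there are $H,\eta,D_0$ with the following property. If $D\ge D_0$, $k\ge HL$ and $[k-HL,k+HL]$ is $\eta$-regular, then

$$\Big|\frac{N_i}{\phi_iD}-1\Big|\le\zeta\quad\text{for all $i$, at every moment of iterations }k-L,\dots,k-1. \tag{5}$$

Otherwise, take a sequence of sample paths violating (5), with $H\to\infty$, $\eta\to0$ and $D\to\infty$. Then $L\to\infty$ as well.

Let $A_i(t)$ be $\mu/D$ times the signed number of admissions of client $i$ between iterations $k$ and $k+\lfloor Lt\rfloor$. These functions are nondecreasing, and their sum tends to $t$ by (R1). Along a subsequence, they converge locally uniformly to $\int_0^tu_i$, where $u_i\ge0$ and $\sum_iu_i=1$.

The sum in (R3) is the average, over an independent $S$, of the number of the client's admissions in the last $S$ iterations. Hence, locally uniformly,

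$$\frac{N_i(k+\lfloor Lt\rfloor)}D\longrightarrow\frac1\mu\,\mathbb E\int_{t-Y}^tu_i=\nu_i(t).$$

Subtract $\min_jc_j(k)$ from the counters and divide by $w_qDL$. By Lemma 2.1 and (R2), a further subsequence converges locally uniformly to functions $x_i$ of spread at most $B$, with $\phi_ix_i'=\rho u_i+\nu_i$.

By (R1), one iteration contains $o(D)$ admissions. These limits therefore also hold at moments inside iterations, and the scaled keys converge to $y_i$. On a compact interval where $y_i>\min_jy_j$, client $i$ eventually receives no admissions, so $u_i=0$ there.

The limit is an orbit, and is therefore trivial. Thus $\nu_i\equiv\phi_i$, which contradicts the failure of (5) and proves the claim. By Lemma A.1, (5) fails with probability at most $Ce^{-\gamma D}$. Enlarging $C$ covers $D<D_0$.

*Step 2: the gap is of order one request.* Choose $\xi>0$ such that $\beta:=\mathbb E[Y\mathbf 1_{\{X\ge\xi\}}]>0$. Choose

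$$0<\zeta\le\min\Big(\frac12,\ \frac{w_p\xi\beta}{2w_q}\Big)$$

so that $\psi$ vanishes on $[-\zeta,\zeta]$. Under (5), each admission in the last $L$ iterations goes to a client with the smallest counter.

For $0\le h<L$, let $Z_h$ count the requests that are running in iteration $k-1$, have $X\ge\xi$, and were admitted in iterations $k-h,\dots,k-1$. By stationarity and independence of the slots, $Z_h$ is binomial with $D$ trials and success probability

$$\frac1{\mathbb ES}\sum_{j<h}\Pr[S>j,\ X\ge\xi]\ \ge\ \frac hL\cdot\frac{\mathbb E[S\mathbf 1_{\{X\ge\xi\}}]}{\mathbb ES}\ \ge\ \frac{\beta h}L.$$

The first inequality holds because the summands are nonincreasing in $j$.

Let $\bar c=\sum_i\phi_ic_i$, assume (5), and fix a client $i$. It has a running request in iteration $k-1$. So its last admission before iteration $k$ occurred in iteration $k-1-h$ for some $0\le h<L$. Just before that admission, $c_i\le\bar c$. From then until the start of iteration $k$:

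- $c_i$ gains at most $w_pP_{\max}/\phi_i+(1+\zeta)w_qD(h+1)$;
- $\bar c$ gains at least $w_qD(h+1)+w_p\xi LZ_h$.

Since $\phi_{\min}G\le\max_ic_i-\bar c$, we obtain

$$\phi_{\min}G(k)\le\frac{w_pP_{\max}}{\phi_{\min}}+w_qD+w_p\xi L\,\Xi,\qquad \Xi=\max_{0\le h<L}\Big(\frac{\beta Dh}{2L}-Z_h\Big). \tag{6}$$

Group the values of $h$ by $j=\lfloor Dh/L\rfloor$. The variables $Z_h$ are nondecreasing in $h$, and a binomial variable $Z$ satisfies $\mathbb Ee^{-Z}\le e^{-(1-1/e)\mathbb EZ}$. Using the smallest $h$ in each group gives

$$\mathbb Ee^{\Xi}\le\sum_{j\ge0}e^{\beta(j+1)/2-(1-1/e)\beta j}<\infty,$$

uniformly in $D$ and $L$. As $D\le L$, (6) yields

$$\Pr[G(k)>zw_qL]\le Ce^{-\gamma z}+Ce^{-\gamma D}.$$

For $z\ge BD$, the probability is zero by Lemma 2.1. For $z<BD$, we have $e^{-\gamma D}\le e^{-\gamma z/B}$. Adjusting the constants gives Definition 3.2. ∎

### A.3 Proof of Lemma 4.3

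Put $v_i=u_i-\phi_i$ and $m_i=g*v_i=\nu_i-\phi_i$, so that $\sum_iv_i=\sum_im_i=0$. Since $\psi$ is nondecreasing and $\kappa$-Lipschitz, on any orbit there are measurable $\theta_i(t)\in[0,\kappa]$ with

$$\phi_iy_i'=\rho u_i+\nu_i+\theta_im_i'. \tag{7}$$

If the keys agree, the quantity $(\rho v_i+m_i+\theta_im_i')/\phi_i$ is independent of $i$. Averaging with weights $\phi_i$ shows that it equals $\sum_j\theta_jm_j'$. Multiplying it by $m_i'$ and summing gives

$$\sum_i\frac{\rho v_im_i'+m_im_i'+\theta_i(m_i')^2}{\phi_i}=0. \tag{8}$$

By (2) and Jensen's inequality, every bounded interval $I$ satisfies

$$\int_Iv_im_i'=\frac1{2\mu}\,\mathbb E\int_I\big(v_i(t)-v_i(t-Y)\big)^2dt+O(1)\ \ge\ \frac\mu2\int_I(m_i')^2-O(1). \tag{9}$$

The error is a boundary term. It vanishes when $I=\mathbb R$ and $v_i\in L^2(\mathbb R)$.

Since $m_i$ is bounded, integrating (8) shows that every $m_i'$ lies in $L^2$. The common quantity above is then in $L^2$, so $\rho v_i+m_i\in L^2$. Convolving with $g$ gives $\rho m_i+g*m_i\in L^2$. Also $m_i-g*m_i\in L^2$, because $m_i'\in L^2$. Adding these shows that $m_i\in L^2$, and hence $v_i\in L^2$.

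It follows that $m_i\to0$ at both ends of the line. Integrating (8) over $\mathbb R$ and using (9) without error gives $m_i'=0$. So $m_i=0$, the common quantity is zero, and $v_i=0$. ∎

### A.4 Proof of Lemma 4.4

Take $I=[0,T]$, and ignore null sets. For an interval $J$ of length at most one,

$$Q(A)=Q(A\setminus J)+\tfrac12|A\cap J|^2+\int_{A\cap J}f,\qquad f(t)=|(A\setminus J)\cap(t-1,t+1)|.$$

Inside $J$, we have $f'(t)=\mathbf 1_A(t+1)-\mathbf 1_A(t-1)$. If $J-1$ is disjoint from $A$, then $f$ is nondecreasing on $J$, so packing $A\cap J$ at the left end of $J$ does not increase $Q$. If $J-1\subseteq A$, the same holds for packing at the right end.

We use these moves to form blocks $B_j=[z_{j-1},z_j)$ that are full for odd $j$ and empty for even $j$. Start with $z_{-1}=-1$ and $z_0=0$.

Before step $j\ge0$, the block $B_j$ is formed, $z_j\le z_{j-1}+1$, and $[z_j,z_{j-1}+1)$ has the type opposite to $B_j$. Apply the appropriate move to $J=B_j+1$. Afterwards, $J$ has the opposite type up to some $z_{j+1}\in[z_{j-1}+1,z_j+1]$, and the type of $B_j$ after that. This establishes the condition for step $j+1$.

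The lengths $\ell_j=|B_j|$ satisfy $\ell_j\le1\le\ell_j+\ell_{j+1}$. The intervals $J$ tile $[0,\infty)$, and mass moves only within them. So only finitely many moves change the set, and the final set has measure $a$ and lies in $[0,T+1]$.

Let $K$ be least with $z_{2K}\ge T+1$. Among $B_1,\dots,B_{2K}$, the full blocks have total length $a$. The empty blocks have total length $b'\in[b,b+3]$.

A full block of length $\ell$ contributes $\ell^2/2$ to $Q$. Pairs across an empty block of length $\ell$ contribute $(1-\ell)^2/2$, since both of its neighbors have length at least $1-\ell$. Therefore

$$Q(A)\ge\sum_{j=1}^K\Big(\frac{\ell_{2j-1}^2+\ell_{2j}^2+1}2-\ell_{2j}\Big)\ge\sum_{j=1}^K\sqrt{\ell_{2j-1}^2+\ell_{2j}^2}-b'\ge\sqrt{a^2+b'^2}-b'.$$

The last step is the triangle inequality. The result is at least $\sqrt{a^2+b^2}-b-3$. ∎

### A.5 Proof of Theorem 4.6

Put $b_1=p/r$ and $b_2=q/r$. Then $b_1^2+b_2^2=1$ and $b_1,b_2<1<b_1+b_2$. On $[0,1]$, define the convex function

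$$F(t)=\int_0^t\big(q(1+\rho)-\min(b_2,1-s)\big)\,ds.$$

We have $F(0)=0$ and

$$F(b_1)=\frac{pq(1+\rho)}r-(b_1+b_2-1)=\frac{pq}r(\rho-\rho^*)<0.$$

Choose $\tau>0$ with $b_1+\tau<1$ and $F(b_1+\tau)<0$. By convexity, for small $\delta$ we have $F\le-3\delta$ on $[\tau/2,b_1+\tau]$. Choose $\tau$ and $\delta$ so that this also holds with the clients exchanged.

Call iteration $k$ a *handover to client 1* if client 1 receives an admission in it, but received none in the preceding $\lceil b_2L\rceil$ iterations. Define a handover to client 2 symmetrically. The first admission of client 2 is a handover. We show that each handover produces a large lead and then the opposite handover.

Let $k$ be a handover to client 1, and suppose $[k-L,k+L]$ lies in an $\eta$-regular window. Below, $o(1)$ denotes an error that is uniformly small when $\eta$ is small and $D$ is large. Put $\Delta(j)=pq\,(c_1(j)-c_2(j))/(w_qDL)$.

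When client 1 is admitted, $c_1\le c_2$. By (R1), one iteration changes the scaled counters by $o(1)$, so $\Delta(k)\le o(1)$. Whatever the later decisions are,

$$w_qDL\,\big(\Delta(j+1)-\Delta(j)\big)\le q\,w_p\Pi(j)+w_q\big(qD-N_2(j)\big). \tag{10}$$

All requests admitted in the $\lceil b_2L\rceil$ iterations before $k$ belong to client 2. Each runs for at least $(1-\delta)L$ iterations. By (R1) and $\mathbb ES\le L$,

$$N_2(k+\lfloor tL\rfloor)/D\ge\min(b_2,1-t)-\delta-o(1)\qquad(0\le t\le1).$$

By (R1) and (R2), the prompt charges over $\lfloor tL\rfloor$ iterations total $(\rho t+o(1))w_qDL$. Summing (10) gives

$$\Delta(k+\lfloor tL\rfloor)\le F(t)+\delta+o(1). \tag{11}$$

For $t\in[\tau/2,b_1+\tau]$, the scaled difference is therefore at most $-\delta$ throughout the corresponding iteration. Client 2 leads by at least $\delta w_qDL$, and receives no admission for at least $\lceil b_1L\rceil$ consecutive iterations. Its next admission is a handover to client 2.

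That admission occurs within $(B+3)L$ iterations of $k$. Indeed, after $L$ iterations without admissions, client 2 has nothing running. From then on, $c_1-c_2$ grows by at least $w_qD$ per iteration, and Lemma 2.1 lets it start no lower than $-Bw_qDL$. Once it is positive, the next free slot goes to client 2, and some slot frees within $L$ iterations.

The same argument applies with the clients exchanged. The handovers thus alternate, at distance $O(L)$, for as long as the windows are regular. Apply Lemma A.1 to the windows of length $3L$ that start at multiples of $L$. A union bound over $O(e^{\gamma D})$ of them, with $\gamma$ small enough, proves the main assertion.

For equal weights, direct integration gives

$$F(\sqrt2-1)<-\frac{3-2\sqrt2}4<-\frac1{24}.$$

For small $\delta$ and $\eta$ and large $D$, (11) then gives $c_2-c_1=-4\Delta\,w_qDL\ge w_qDL/6$. ∎

### A.6 Proof of Lemma 4.8

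By (1) and (2), $\phi_iy_i'=K*u_i$, where

$$K=\rho\,\delta_0+g(s)\,ds+\frac\kappa\mu\big(\delta_0-\operatorname{law}(Y)\big).$$

This is a finite signed measure on $[0,1]$ of total mass $1+\rho$. Condition (4) says that the real part of its Fourier transform is at least some $a>0$.

Put $v_i=u_i-\phi_i$ and $V=\sum_i\phi_iy_i-\min_iy_i$. The function $V$ is bounded and nonnegative. Only clients with the smallest key are admitted, so $(\min_iy_i)'=\sum_iu_iy_i'$ almost everywhere. Using $\sum_iv_i=0$, we get

$$V'=-\sum_i\frac{v_i\,(K*v_i)}{\phi_i}. \tag{12}$$

On a bounded interval $I$, the functions $K*v_i$ and $K*(v_i\mathbf 1_I)$ agree except during the first unit of time. Plancherel's theorem therefore gives

$$\int_Iv_i(K*v_i)\ge a\int_Iv_i^2-O(1).$$

By (12), $v_i\in L^2(\mathbb R)$, and hence $K*v_i\in L^2(\mathbb R)$.

As $t\to-\infty$, both functions tend to zero in $L^2[t,t+1]$. The convergence of $v_i$ implies that each client has $u_i>0$ on a set of positive measure in this interval, so it attains the smallest key there. The convergence of $K*v_i$ implies that each difference $y_i-y_j$ varies by $o(1)$ on the interval. Thus $V(t)\to0$ as $t\to-\infty$.

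Integrating (12) over $\mathbb R$ now gives $0\le V(+\infty)\le-a\sum_i\|v_i\|_2^2/\phi_i$. So every $v_i$ vanishes. ∎

### A.7 Proof of Theorem 4.10

By Lemmas 4.2 and 4.3, it suffices to show that, for small $\varepsilon$, the keys agree on every orbit.

*Step 1: the case $\varepsilon=0$.* Put $\theta=\omega Y$. For $\theta\le\pi$, the expression inside the expectation in (4) is nonnegative. For $\theta>\pi$, it is at least

$$-\frac Y\pi|\sin\theta|+\frac\kappa2\sin^2\theta\ \ge\ -\frac{Y^2}{2\pi^2\kappa}.$$

Since $\mathbb EY^2\le\mu$, the infimum in (4) is at least $\rho-1/(2\pi^2\kappa)>0$. By Lemma 4.8, every orbit with $\varepsilon=0$ is trivial.

*Step 2: for small $\varepsilon$, slot shares stay near the weights.* Fix $\zeta>0$. We claim that, for small $\varepsilon$, every orbit has $|\nu_i/\phi_i-1|\le\zeta$ at all times.

Otherwise, take violating orbits with $\varepsilon\to0$. Shift them so that the violation is at time zero and $\min_ix_i(0)=0$. The functions $x_i$ and $\nu_i$ are uniformly Lipschitz. Along a subsequence, they converge locally uniformly, and the $u_i$ converge weak-$*$ in $L^\infty$. The keys then converge locally uniformly, so both parts of (1) pass to the limit. The limit is a nontrivial orbit with $\varepsilon=0$, which contradicts Step 1.

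*Step 3: the keys agree.* Let

$$a=\frac{\rho^2}{n(\rho+\kappa/\mu)},$$

and apply Step 2 with $\zeta=a/4$.

At almost every time, $\sum_i\nu_i'=0$, and (2) gives $\nu_i'\le0$ whenever $u_i=0$. Hence

$$\sum_{i:\,u_i>0}(\rho u_i+\kappa\nu_i')\ge\rho.$$

Some client with $u_i>0$ therefore has $\rho u_i+\kappa\nu_i'\ge\rho/n\ge a$. Since $\nu_i'\le u_i/\mu$, the same client has $\rho u_i\ge a$. It follows that $\rho u_i+\theta_i\nu_i'\ge a$ for every $\theta_i\in[0,\kappa]$. This client has the smallest key, so (7) gives

$$(\min_jy_j)'\ge1-\zeta+a.$$

A client whose key is not the smallest has $u_j=0$ and $\nu_j'\le0$. By (7), its key has derivative at most $1+\zeta$.

Thus $\max_jy_j-\min_jy_j$ has derivative at most $-a/2$ almost everywhere that it is positive. If it were ever positive, it would grow without bound backward in time. It is bounded on an orbit, so it is identically zero. ∎

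## B Discussions

**Staggering is necessary.** Take two equal clients and constant request sizes, with $LX$ an integer and $Y=1$. Let all slots empty together. Measure the difference in unnormalized service in units of $w_qDL$, so that one batch costs $\rho$ in prompts and $1+\rho$ in total.

If $\rho<1$, a client trailing by $(1+\rho)/2$ wins the entire batch, and then leads by $(1+\rho)/2$. This repeats forever. The synthetic experiments of [1] use constant lengths, which do not stagger the slots on their own. Our settling theorems therefore do not predict those plots.

**Other starts.** If the possible values of $S$ have greatest common divisor one, the residuals converge in total variation to their stationary product law. The proof of Lemma 4.2 uses stationarity only within $O(L)$ iterations of $k$. Its tail bound therefore holds for the limit superior as $k\to\infty$ from any start with $G(0)\le U$, including an empty server.

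**Future work.** Our constants, and the admissible $\varepsilon$ in Theorem 4.10, come from compactness and are not explicit. The best threshold valid for all numbers of clients and all weights lies between $3-2\sqrt2$ and $0.2173$, and we have not determined it. Client-specific length distributions and unequal memory reservations also remain open. The proofs here rely on the slots renewing independently of the scheduler's choices.
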